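# Howard's Policy Iteration Takes at Most $\mathrm{poly}(L)\cdot(0.71k)^n$ Iterations When $k$ Is Large

Claude

*Autonomous unpublished manuscript*

## Abstract

Howard's Policy Iteration (HPI) solves a Markov Decision Problem (MDP) by repeatedly switching every improvable state to an action of maximum gain. On MDPs with $n$ states, $k$ actions and an unrestricted discount factor, the best general upper bound has been $O(k^n/n)$ iterations [Mansour and Singh, 1999]. Taraviya and Kalyanakrishnan [2019] obtained an exponential improvement by randomising the choice of actions.

We obtain an exponential improvement for HPI itself, provided $k$ exceeds an absolute constant. If $p$ is the smallest positive transition probability, HPI takes at most $k\log_2(2/p)\cdot((1/\sqrt2+o(1))k)^n$ iterations, where $o(1)\to0$ as $k\to\infty$. The transition structure, rewards and discount factor are arbitrary. On inputs of length $L$, this gives $\mathrm{poly}(L)\cdot(0.71k)^n$ iterations for all large $k$. If each action has at most a fixed number $d$ of successors, the base improves to $(1/2+o(1))k$. If also no self-loop probability lies strictly between $1-2^{-n}$ and $1$, it improves to $O(k^{1-1/(2d+2)}\log k)$.

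## 1 Introduction

Policy Iteration (PI) computes an optimal policy for an MDP by moving through a sequence of improving policies. Its standard form, due to Howard [1960], acts greedily at all states at once. No policy is visited twice, so $k^n$ iterations suffice. It has long been open whether the base $k$ can be reduced on general MDPs.

Existing general analyses count the policies that an iteration *skips*. Randomised rules provably skip exponentially many, but for HPI the guarantee is only linear in $n$.

We count different objects. A policy specifies $n$ Bellman equations, one for each state. We allow any $n$ independent Bellman equations, so that one state may supply several and another none. If the solution is close enough to the current value function, it nearly identifies the iteration. We show that a long run of HPI would need more such systems than exist.

Section 2 fixes notation, and Section 3 states the results. Section 4 develops the tools, which are applied in Sections 5 and 6.

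## 2 Policy Iteration

An MDP has states $S=\{1,\dots,n\}$, a set $A$ of $k\ge2$ actions, transition probabilities $P(s,a,s')$, real rewards $R(s,a)$, and a discount factor $\gamma\in[0,1)$. We write $p$ for the smallest positive transition probability. The MDP is *$d$-sparse* if each state-action pair has at most $d$ successors. Logarithms are to base 2, and $e_s$ is the unit vector of state $s$.

For a pair $\rho=(s,a)$ and a vector $v\in\mathbb R^S$, define
$$m_\rho v=v(s)-\gamma\sum_{s'}P(s,a,s')v(s'),\qquad G_\rho(v)=R(s,a)-m_\rho v.$$
We call $G_\rho(v)$ the *gain* of $\rho$ at $v$. The *leak* of $\rho$ is $\lambda(\rho)=m_\rho e_s=1-\gamma P(s,a,s)>0$.

For a policy $\pi:S\to A$, let $M_\pi$ be the matrix with rows $m_{(s,\pi(s))}$, and let $G_\pi(v)$ be the corresponding vector of gains. The value function $V^\pi$ solves $G_\pi(V^\pi)=0$. The matrix $M_\pi^{-1}$ is non-negative, with diagonal entries at least 1, and
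$$V^\pi-v=M_\pi^{-1}G_\pi(v).\tag{1}$$

An action is *improving* for $\pi$ if its gain at $V^\pi$ is positive. HPI switches each state that has an improving action to an action of maximum gain, with ties broken arbitrarily. It leaves the other states unchanged.

Fix a run $\pi^0,\dots,\pi^N$ of HPI, and write $V^t=V^{\pi^t}$. Iteration $t$ leads from $\pi^t$ to $\pi^{t+1}$. By (1), $V^{t+1}\ge V^t$, and $\nu^t=\sum_sV^t(s)$ increases strictly. Let $U^t(s)$ consist of $\pi^t(s)$ and the improving actions for $\pi^t$ at $s$. We also regard $U^t$ as a set of pairs. Conversely, any set $B$ of pairs defines action sets $B(s)$.

## 3 Related Work and Contribution

Mansour and Singh [1999] proved the $O(k^n/n)$ bound for HPI, and Hollanders et al. [2016] improved its constant. Taraviya and Kalyanakrishnan [2019] obtained $(O(\sqrt{k\log k}))^n$ expected iterations when improving actions are chosen at random. HPI is polynomial for a fixed discount factor [Ye, 2011; Hansen et al., 2013; Scherrer, 2016], but those bounds grow at least linearly in $1/(1-\gamma)$. On deterministic MDPs, Goenka et al. [2022] proved a bound of $\mathrm{poly}(n,k)\cdot((1/e+o(1))k)^n$.

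Exponential lower bounds are due to Fearnley [2010] and Hollanders et al. [2012]. Zhong and Ye [2026] recently proved one for deterministic MDPs with two actions.

Our main result makes no structural assumption on the MDP.

**Theorem 1.** *For every $\epsilon>0$ there is $k_0$ such that, on every MDP with $k\ge k_0$ actions and from every initial policy,*
$$N\le k\log(2/p)\cdot\big((1/\sqrt2+\epsilon)k\big)^n.$$

If the probabilities are rationals written in binary in an input of length $L$, then $\log(2/p)\le L+1$. For each sufficiently large fixed $k$, Theorem 1 therefore improves exponentially on $k^n/n$ for all inputs of polynomial size, and even for inputs of size $1.4^n$. To our knowledge, no such improvement was known.

Sparsity gives smaller bases.

**Theorem 2.** *For every $\epsilon>0$ and $d\ge1$ there is $k_0$ such that, on every $d$-sparse MDP with $k\ge k_0$ actions,*
$$N\le k\log(2/p)\cdot\big((1/2+\epsilon)k\big)^n.$$

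**Theorem 3.** *There is an absolute constant $C$ such that, on every $d$-sparse MDP in which each $P(s,a,s)$ is either $1$ or at most $1-2^{-n}$,*
$$N\le k\log(2/p)\cdot\big(Ck^{1-1/(2d+2)}\log k\big)^n.$$

Because of the factor $\log(2/p)$, these are not "strong" bounds, which depend on $n$ and $k$ alone. They also give no improvement for small $k$.

We draw on several known ideas.

- Flux is the main tool of Ye [2011]. Splitting it into two ranges follows Post and Ye [2015].
- Lemma 4 is a form of the structural result of Taraviya and Kalyanakrishnan [2019]; see also Gärtner et al. [2008].
- The use of maximum-volume submatrices is classical [Knuth, 1985].
- Appendix A uses the sampling argument of Clarkson [1995] and Gärtner and Welzl [2001].

## 4 Identifying an Iteration

### 4.1 By counts of improving actions

**Lemma 4.** *Let $t<t'$, and let $\Gamma(s)\subseteq A$ contain both $\pi^t(s)$ and $\pi^{t'}(s)$ for each $s$. Then some state $s$ has $|U^{t'}(s)\cap\Gamma(s)|<|U^t(s)\cap\Gamma(s)|$.*

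*Proof.* Let $s$ maximise $v=V^{t'}-V^t$. Then $m_{(s,a)}v\ge(1-\gamma)v(s)>0$ for every $a$. Thus every gain at $s$ is strictly larger at $V^t$ than at $V^{t'}$. It follows that $U^{t'}(s)\subseteq U^t(s)\setminus\{\pi^t(s)\}$. □

### 4.2 By approximate value functions

Consider iteration $t$. Abbreviate $V=V^t$, $\pi'=\pi^{t+1}$ and $\Delta=\nu^{t+1}-\nu^t$. The *flux* of $\pi'$ is $f=\mathbf 1^\top M_{\pi'}^{-1}$, all of whose entries are at least 1. By (1),
$$\nu^{t+1}-\sum_sv(s)=\sum_sf(s)\,G_{(s,\pi'(s))}(v).\tag{2}$$
For $v=V$ the terms on the right are non-negative. Since $\pi'$ maximises the gain at every state,
$$0\le f(s)\,G_\rho(V)\le\Delta\qquad\text{for all }\rho=(s,a)\in U^t.\tag{3}$$
Hence $V$ nearly satisfies the Bellman equation of *every* pair in $U^t$.

**Definition 5.** *A vector $W$ is a $K$-witness for iteration $t$, where $K\ge1$, if $f(s)\,|G_{(s,\pi'(s))}(W)|\le K\Delta$ for all $s$.*

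The next lemma is the only place where $p$ enters.

**Lemma 6.** *Any vector $W$ is a $K$-witness for $O(Kkn^3\log(2/p))$ iterations.*

*Proof.* First we locate the possible values of the flux. If $\gamma<1/2$, then $1\le f(s)\le2n$. Suppose $\gamma\ge1/2$.

If $s$ is transient under $\pi'$, some simple path leads from $s$ to a recurrent class. The chain follows this path with probability at least $p^n$, so $1\le f(s)\le np^{-n}$.

If $s$ is recurrent, its class contains a state of flux at least $1/(1-\gamma)$. Each successor of a state has at least $\gamma p$ times its flux. Hence $(p/2)^n/(1-\gamma)\le f(s)\le n/(1-\gamma)$.

In all cases, the flux values lie in a fixed collection of $O(n\log(2/p))$ dyadic intervals $[2^j,2^{j+1})$.

Now let $h^t=\max_sf(s)|G_{(s,\pi'(s))}(W)|$. There are only $kn$ numbers $G_\rho(W)$, so the positive values of $h^t$ lie in $O(kn^2\log(2/p))$ dyadic intervals.

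Consider the iterations witnessed by $W$ for which $h^t\in[h,2h)$. Each has $\Delta\ge h/K$. By (2), each also has $|\nu^{t+1}-\sum_sW(s)|\le2nh$. Hence there are at most $4nK+1$ of them. Finally, (2) shows that at most one iteration has $h^t=0$. □

### 4.3 Constructing witnesses

A *basis* is a set of $n$ pairs whose forms $m_\rho$ are linearly independent. Its *solution* is the unique vector at which all their gains vanish. A basis need not be a policy.

For iteration $t$, define an invertible change of coordinates by
$$y(v)_s=f(s)\,m_{(s,\pi'(s))}v.$$
For $\rho=(s,a)$, let $c_\rho\in\mathbb R^S$ be the vector satisfying $c_\rho\cdot y(v)=f(s)\,m_\rho v$ for all $v$. Put $g(s)=f(s)\lambda(s,\pi'(s))$. The identity $fM_{\pi'}=\mathbf 1^\top$ gives
$$\gamma\sum_{r\ne s}f(r)P(r,\pi'(r),s)=g(s)-1,\qquad\text{so}\qquad\|y(e_s)\|_1\le2g(s).\tag{4}$$

Call a set $\mathcal L$ of pairs *$\eta$-separated* if each $c_\rho$, $\rho\in\mathcal L$, has Euclidean distance at least $\eta$ from the span of the others.

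We use the following consequence of Cramer's rule. In a matrix with independent rows, choose columns $J$ forming a square submatrix of largest absolute determinant. Then every column is a combination of those in $J$ with coefficients in $[-1,1]$. We say that $J$ has *maximum volume*.

**Lemma 7.** *Let $0<\eta\le1$. Suppose $\mathcal L\subseteq U^t$ either is $\eta$-separated or consists of pairs of $\pi^t$. Then there is $J\subseteq S$ with $|J|=|\mathcal L|$ such that*
$$\mathcal L\cup\{(s,\pi'(s)):s\notin J\}$$
*is a basis whose solution is a $(5n^2/\eta)$-witness for iteration $t$.*

*Proof.* In both cases, the matrix $Q$ with rows $c_\rho$, $\rho\in\mathcal L$, has independent rows. Let $J$ have maximum volume in $Q$. In terms of $y=y(W-V)$, the equations of the proposed basis are
$$y_s=f(s)G_{(s,\pi'(s))}(V)\quad(s\notin J),\qquad Qy=b,$$
where $b_{(s,a)}=f(s)G_{(s,a)}(V)$. They have a unique solution. By (3), all right-hand sides lie in $[0,\Delta]$.

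There is a vector $y^0$ with $Qy^0=b$ and $\|y^0\|_\infty\le n\Delta/\eta$. For pairs of $\pi^t$ we have $b=0$, and we take $y^0=0$. In the separated case, each $\rho\in\mathcal L$ has a vector $z_\rho$ of length at most $1/\eta$ that satisfies $c_\rho\cdot z_\rho=1$ and is orthogonal to the other rows. We take $y^0=\sum_\rho b_\rho z_\rho$.

The vector $y-y^0$ lies in the kernel of $Q$. Its entries outside $J$ have magnitude at most $D=(1+n/\eta)\Delta$. By maximum volume, its entries in $J$ have magnitude at most $nD$. Therefore
$$f(s)|G_{(s,\pi'(s))}(W)|=|f(s)G_{(s,\pi'(s))}(V)-y_s|\le\Delta+(n+1)D\le5n^2\Delta/\eta.\qquad\square$$

## 5 Upper Bounds for HPI

In this section we prove Theorems 1 and 2. If $n<\log k$, then $k^n\le k(k/2)^n$, and both are trivial. So assume $n\ge\log k$.

Fix $\epsilon\in(0,1/10)$, and also $d$ in the sparse case. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly over $n\ge\log k$ and over MDPs and runs. In particular, $\mathrm{poly}(n)=2^{o(n)}$.

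Set $\eta=1/(8n)$, and say *witness* for $(5n^2/\eta)$-witness. By Lemma 6, a vector witnesses at most $\Lambda=O(kn^6\log(2/p))$ iterations, where we take $\Lambda\ge1$. We may assume that
$$N\ge\Lambda\,(k/2)^n.\tag{5}$$
*Almost all* iterations means all but $o(N)$. By (5), we may discard any set of $\Lambda2^{o(n)}(k/4)^n$ iterations.

### 5.1 The structure of a long run

In a long run, the policy changes at nearly every state, while the set $U^t$ hardly changes.

**Lemma 8.** *For almost all $t$, the policies $\pi^t$ and $\pi^{t+1}$ agree at only $o(n)$ states, and $|U^t\triangle U^{t+1}|=o(kn)$.*

*Proof.* The policies agree at $s$ exactly when $|U^t(s)|=1$. By Lemma 4 with $\Gamma(s)=A$, at most $2^nk^{n-3n/\log k}=(k/4)^n$ iterations have $3n/\log k$ or more such states.

Let $r^t_s=|U^t(s)\setminus U^{t+1}(s)|$. Consider the $\prod_s(1+r^t_s)$ policies $\pi$ with
$$\pi(s)\in(U^t(s)\setminus U^{t+1}(s))\cup\{\pi^{t+1}(s)\}\quad\text{for all }s.$$
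Their gains are non-negative at $V^t$ and non-positive at $V^{t+1}$. By (1), $V^t\le V^\pi\le V^{t+1}$. Any policy satisfies this for at most two values of $t$, so
$$\sum_t\prod_s(1+r^t_s)\le2k^n.$$

By (5) and Jensen's inequality, the average of $\sum_s\log(1+r_s^t)$ over $t$ is at most $n+1$. For $0\le r\le k-1$, concavity gives $r\le k\log(1+r)/\log k$. Hence the average of $|U^t\setminus U^{t+1}|$ is $o(kn)$.

Over the whole run, insertions into $U^t$ exceed deletions by at most $kn$. The average of $|U^t\triangle U^{t+1}|$ is therefore also $o(kn)$, and Markov's inequality completes the proof. □

The main structural fact is that HPI must nearly always choose an action whose leak is close to the largest available, in rank. Otherwise $U^t$ would contain many separated pairs, and Lemma 7 would give witnesses with short descriptions. In dense MDPs, cancellations force us to restrict the comparison to a subset of the pairs.

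**Lemma 9.** *There is a family $\mathcal B$ of $2^{o(n)}$ sets of pairs such that, for almost all $t$, some $B^t\in\mathcal B$ has the following properties.*

*(a) $\pi^{t+1}(s)\in B^t(s)$ for every $s$.*

*(b) Only $o(kn)$ pairs $(s,a)\in U^t\cap B^t$ have $\lambda(s,a)\ge\lambda(s,\pi^{t+1}(s))$.*

*For $d$-sparse MDPs, we may take $\mathcal B=\{S\times A\}$.*

The proof is in Appendix A.

Let $w=\lceil81/\epsilon^2\rceil$. At each state, sort the actions by leak, and divide the list into $w$ consecutive *windows* of at most $2k/w$ actions each.

**Definition 10.** *Suppose $B^{t-1}$ and $B^t$ exist. A state $s$ is* shared *in iteration $t$ if both $\pi^t(s)$ and $\pi^{t+1}(s)$ belong to $B^{t-1}(s)\cap B^t(s)$. A shared state is* close *if these two actions are distinct and lie in the same window.*

**Lemma 11.** *In almost all iterations, at most $3\epsilon n$ states are shared but not close.*

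*Proof.* Classify the actions at each state by their window and their membership in $B^{t-1}$ and $B^t$. There are at most $4w$ classes. Let $\Gamma(s)$ and $\Gamma'(s)$ be the classes of $\pi^t(s)$ and $\pi^{t+1}(s)$. Put $\zeta=8^{-1/\epsilon}/(4w)$. We claim that, for almost all $t$, each of the inequalities
$$|U^t(s)\cap\Gamma(s)|\ge\zeta k,\qquad|U^{t+1}(s)\cap\Gamma'(s)|\ge\zeta k\tag{6}$$
fails at fewer than $\epsilon n$ states.

Consider the first inequality. By Lemma 4, $t$ is determined by the sets $B^{t-1}$ and $B^t$ together with the labels $(\Gamma(s),|U^t(s)\cap\Gamma(s)|)$. The count in a label lies between 1 and the size of the class. So each state has at most $k$ possible labels, of which at most $4w\zeta k$ violate the inequality. The number of iterations with $\epsilon n$ or more violations is thus at most
$$|\mathcal B|^2\,2^n\,k^n(4w\zeta)^{\epsilon n}=2^{o(n)}(k/4)^n.$$
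The second inequality is treated identically, with labels that determine $t+1$.

Now take an iteration for which the claim holds, and for which Lemmas 8 and 9 apply at both $t-1$ and $t$. Let $s$ be a shared state that satisfies (6) and whose two actions lie in different windows.

Suppose $\pi^t(s)$ lies in the later window. Then the actions in $U^t(s)\cap\Gamma(s)$ lie in $B^t(s)$ and have leak at least that of $\pi^{t+1}(s)$. All of them are counted in Lemma 9(b) for iteration $t$.

Suppose instead that $\pi^{t+1}(s)$ lies in the later window. Then the actions in $U^{t+1}(s)\cap\Gamma'(s)$ lie in $B^{t-1}(s)$ and have leak at least that of $\pi^t(s)$. Each either lies in $U^{t+1}(s)\setminus U^{t-1}(s)$ or is counted in Lemma 9(b) for iteration $t-1$.

Either way, $s$ accounts for at least $\zeta k$ members of a set of $o(kn)$ pairs. Hence there are $o(n)$ such states. Adding the states that violate (6) and those that are not switched gives at most $2\epsilon n+o(n)$. □

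### 5.2 Counting the iterations

A close state doubles the number of bases available to an iteration. A state that is not shared makes one of its two actions easier to guess. We combine these savings by assigning weights.

*Proof of Theorem 1.* Fix $B',B\in\mathcal B$. We count the iterations with $(B^{t-1},B^t)=(B',B)$ that satisfy Lemma 11.

**Weights on policies.** For $a\in B(s)$, let $\omega_s(a)$ be 1 if $a\in B'(s)$, and 2 otherwise. Define $\omega'_s$ on $B'(s)$ symmetrically. Let $\Omega_s$ and $\Omega'_s$ be the respective totals. Then $\Omega_s+\Omega'_s=2|B(s)\cup B'(s)|\le2k$, so $\Omega_s\Omega'_s\le k^2$. Put
$$q_s(a)=\min\{\omega_s(a)/\Omega_s,\;4/k\},\qquad q'_s(a)=\omega'_s(a)/\Omega'_s,$$
and write $q(\pi)=\prod_sq_s(\pi(s))$ and $q'(\pi)=\prod_sq'_s(\pi(s))$.

The product $q_s(\pi^{t+1}(s))\,q'_s(\pi^t(s))$ is always at least $1/k^2$, and is at least $2/k^2$ if $s$ is not shared. This remains true when the cap $4/k$ applies, since $q'_s\ge1/(2k)$ on $B'(s)$. Let $\ell^t$ be the number of close states. Lemma 11 gives
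$$q'(\pi^t)\cdot2^{\ell^t}q(\pi^{t+1})\ge\theta^2,\qquad\text{where }\theta=2^{(1-3\epsilon)n/2}k^{-n}.\tag{7}$$
Since policies are not repeated,
$$\sum_tq'(\pi^t)\le1.\tag{8}$$
We next show that
$$\sum_t2^{\ell^t}q(\pi^{t+1})\le\Lambda(1+\epsilon)^n.\tag{9}$$

**Weights on bases.** A *pattern* makes one of the following choices at each state $s$.

| Choice | Weight |
|---|---|
| No action | $1/\sqrt w$ |
| One action $a\in B(s)$ | $q_s(a)$ |
| An action $a\in B(s)$, followed by another action in its window | $q_s(a)\cdot4\sqrt w/k$ |

The weight of a pattern is the product of the weights of its choices. The choices at one state have total weight at most $1+9/\sqrt w\le1+\epsilon$. Hence all patterns together weigh at most $(1+\epsilon)^n$.

Let $X$ be any set of close states in iteration $t$. Apply Lemma 7 to $\{(s,\pi^t(s)):s\in X\}$, obtaining a set $J$ and a basis. This basis defines the pattern that has

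- the action $\pi^{t+1}(s)$ outside $X\cup J$;
- the action $\pi^t(s)$ on $X\cap J$;
- the action $\pi^{t+1}(s)$ followed by $\pi^t(s)$ on $X\setminus J$;
- no action on $J\setminus X$.

This pattern weighs at least $q(\pi^{t+1})$. Indeed, the two actions of a close state have equal weight, so $X\cap J$ causes no change. Since $|X|=|J|$, we can match each state in $X\setminus J$ with a state $r\in J\setminus X$. Such a match replaces the factor $q_r(\pi^{t+1}(r))\le4/k$ by $(4\sqrt w/k)(1/\sqrt w)=4/k$.

The $2^{\ell^t}$ choices of $X$ give distinct patterns, because a close state $s$ belongs to $X$ exactly when the pattern contains $\pi^t(s)$ there. A pattern determines its basis and hence the witness, so it arises in at most $\Lambda$ iterations. This proves (9).

**Conclusion.** By (7), each iteration contributes at least $\theta$ to (8) or to (9). Summing over $B'$ and $B$, we get
$$(1-o(1))N\le|\mathcal B|^2\cdot\frac{2\Lambda(1+\epsilon)^n}{\theta}\le k\log(2/p)\,2^{o(n)}\left(\frac{(1+\epsilon)2^{3\epsilon/2}\,k}{\sqrt2}\right)^n.$$
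Since $\epsilon$ can be made arbitrarily small, the theorem follows. □

*Proof of Theorem 2.* Take $\mathcal B=\{S\times A\}$. Then every state is shared, and $q(\pi)=k^{-n}$ for every $\pi$. By Lemma 11, almost all iterations have $\ell^t\ge(1-3\epsilon)n$. Hence (9) gives
$$(1-o(1))N\le\Lambda\big((1+\epsilon)2^{3\epsilon}k/2\big)^n,$$
and again $\epsilon$ can be made arbitrarily small. □

## 6 Sparse MDPs with Moderate Self-Loops

Under the assumptions of Theorem 3, separated sets are easy to find. Following Taraviya and Kalyanakrishnan [2019], we split the iterations according to how many improving policies they have. Bases take the place of the policies that a randomised rule would skip.

*Proof of Theorem 3.* Call $(s,a)$ *absorbing* if $P(s,a,s)=1$. Let $\Gamma^t(s)$ be the set of absorbing actions at $s$ if $\pi^t(s)$ is absorbing, and the set of non-absorbing actions otherwise. Put
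$$Z^t(s)=U^t(s)\cap\Gamma^t(s),\qquad\Pi^t=\prod_s|Z^t(s)|,\qquad\alpha=\frac{2d+1}{2d+2}.$$

By Lemma 4, $\sum_t1/\Pi^t\le(2H_k)^n$, where $H_k$ is the $k$-th harmonic number. Hence at most $(2H_kk^\alpha)^n$ iterations have $\Pi^t\le k^{\alpha n}$.

Consider an iteration $t\ge1$ with $\Pi^t>k^{\alpha n}$. The action $\pi^t(s)$ maximises the gain at $V^{t-1}$. If it is absorbing, it therefore has the largest reward among the absorbing actions, and $|Z^t(s)|=1$.

Take any policy $z\in\prod_sZ^t(s)$. Join two distinct states if one is a successor of the other under $z$. Every subgraph has average degree at most $2d$, so the graph is $(2d+1)$-colourable. Thus it has an independent set $X$ with
$$\prod_{s\in X}|Z^t(s)|\ge(\Pi^t)^{1/(2d+1)}\ge k^{(1-\alpha)n}.$$
We may omit from $X$ the states at which $z$ is absorbing, as they contribute factors of 1.

Let $\mathcal L=\{(s,z(s)):s\in X\}$, and take $\rho=(s,z(s))\in\mathcal L$. Since $X$ is independent, $y(e_s)$ is orthogonal to $c_{\rho'}$ for every other $\rho'\in\mathcal L$. Moreover, $c_\rho\cdot y(e_s)=f(s)\lambda(\rho)\ge2^{-n}f(s)$, and $\|y(e_s)\|_2\le2f(s)$ by (4). So $\mathcal L$ is $2^{-n-1}$-separated. Lemma 7 extends it to a basis whose solution is a $(10n^22^n)$-witness.

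A basis has $2^n$ subsets, and each set $\mathcal L$ arises from at most $\Pi^t/k^{(1-\alpha)n}$ policies $z$. The iteration therefore has at least $k^{(1-\alpha)n}/2^n$ distinct such bases. There are at most $\binom{kn}{n}\le(ek)^n$ bases in all. By Lemma 6, the number of these iterations is
$$O\big(kn^5\log(2/p)\big)\cdot(4ek^\alpha)^n.$$
Adding the two counts proves the theorem. □

## 7 Conclusion

For large $k$, HPI visits an exponentially small fraction of the policies on every MDP of polynomial size. The proof uses both the linearity of the Bellman equations and the max-gain rule, so it does not apply to abstract unique sink orientations or to arbitrary choices of improving actions.

We leave three questions open: whether the factor $\log(2/p)$ can be removed, whether a similar bound holds for general MDPs with $k=2$, and what the best constant in Theorem 1 is.

## Appendix

## A Proofs from Section 5

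We prove Lemma 9 under the conventions of Section 5. Put $\beta=3n/\log k$ and $\mu=\lceil n/\sqrt{\log k}\rceil$, so that $\beta=o(\mu)$ and $\mu=o(n)$.

The first step shows that, in almost all iterations, most vectors $c_\rho$ lie near a subspace with a short description.

**Lemma 12.** *There is a set $Y$ of at most $\mu$ pairs such that, for almost all $t$, some $\mathcal L^t\subseteq Y$ has the following properties.*

*(i) $|\mathcal L^t|<\beta$, and the vectors $c_\rho$, $\rho\in\mathcal L^t$, are linearly independent.*

*(ii) For all but $o(kn)$ pairs $\rho\in U^t$, the vector $c_\rho$ lies within distance $\eta$ of their span.*

*Proof.* For any set $Y$ of pairs, let $\mathcal L^t(Y)$ be a subset $\mathcal L\subseteq Y\cap U^t$ that maximises
$$\eta^{-|\mathcal L|}\operatorname{vol}(c_\rho:\rho\in\mathcal L).$$
Here $\operatorname{vol}$ is the $|\mathcal L|$-dimensional volume of the parallelepiped spanned by the vectors, and equals 1 for the empty set. Ties are broken by a fixed order. Removing a pair cannot increase this score, so $\mathcal L^t(Y)$ is $\eta$-separated.

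Suppose $|Y|\le\mu+1$. By Lemma 7, iteration $t$ has a witness determined by $\mathcal L^t(Y)$, a set $J$ of the same size, and the actions of $\pi^{t+1}$ outside $J$. Hence the number of iterations with $|\mathcal L^t(Y)|\ge\beta$ is at most
$$\Lambda\,2^{\mu+1}\,2^n\,k^{n-\beta}=\Lambda2^{o(n)}(k/4)^n=o(N).\tag{10}$$

Now draw $\rho_0,\dots,\rho_\mu$ independently and uniformly from $S\times A$. Let $Y=\{\rho_1,\dots,\rho_\mu\}$ and $Y^+=Y\cup\{\rho_0\}$. Call $\rho\in U^t$ *far* if $c_\rho$ has distance greater than $\eta$ from the span of the vectors of $\mathcal L^t(Y)$.

If $\rho_0$ is far, adding it to $\mathcal L^t(Y)$ increases the score. So $\mathcal L^t(Y^+)$ is not contained in the set of the other $\mu$ draws. At most $|\mathcal L^t(Y^+)|$ of the draws can have this last property. By symmetry,
$$\mathbb P\{\rho_0\text{ is far in iteration }t\}\le\frac{\mathbb E|\mathcal L^t(Y^+)|}{\mu+1}.$$
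By (10), the average of the right side over $t$ is at most $\beta/(\mu+1)+o(1)=o(1)$.

Thus some choice of $Y$ has $o(kn)$ far pairs on average over $t$. For this choice, take $\mathcal L^t=\mathcal L^t(Y)$. Property (i) follows from (10), and (ii) from Markov's inequality. □

The second step tests each pair against a vector annihilated by the forms in $\mathcal L^t$. The test vectors can be specified without knowing the flux.

*Proof of Lemma 9.* Fix an iteration satisfying Lemma 12, and write $\mathcal L=\mathcal L^t$. Form the matrix with rows $m_\rho$, $\rho\in\mathcal L$, and divide each column $s$ by $g(s)$. Let $I$ be a set of columns of maximum volume. Then $|I|<\beta$.

For $s\notin I$, let $u_s$ be the unique vector supported on $I\cup\{s\}$ with $u_s(s)=1$ and $m_\rho u_s=0$ for all $\rho\in\mathcal L$. It depends only on $\mathcal L$, $I$ and $s$. Maximum volume gives
$$|u_s(r)|\le g(s)/g(r)\qquad\text{for }r\in I.\tag{11}$$
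By (4), it follows that $\|y(u_s)\|_1\le2n\,g(s)$.

Let $\rho=(s,a)\in U^t$, with $s\notin I$, be a pair that is not far. The vector $y(u_s)$ is orthogonal to the span in Lemma 12. Hence $f(s)|m_\rho u_s|\le\eta\cdot2n\,g(s)=g(s)/4$, which says that
$$|m_\rho u_s|\le\lambda(s,\pi'(s))/4.\tag{12}$$

Call a pair $\rho=(s,a)$ with $s\notin I$ *regular* if $|m_\rho u_s|\ge\lambda(\rho)/2$. Most pairs of $\pi'$ are regular. Indeed, (11) gives
$$\left|\frac{m_{(s,\pi'(s))}u_s}{\lambda(s,\pi'(s))}-1\right|\le\sum_{r\in I}\frac{\gamma f(s)P(s,\pi'(s),r)}{g(r)}.$$
By (4), the right side sums to at most $|I|$ over $s\notin I$. So $(s,\pi'(s))$ fails to be regular for at most $2|I|$ states outside $I$.

Let $E$ consist of these states together with $I$, so that $|E|\le3\beta$. Define $B^t$ to be the set of all regular pairs and all pairs at states in $E$. Then (a) holds.

For (b), discard the far pairs and the pairs at states in $E$, which number $o(kn)$. Every remaining pair $\rho=(s,a)\in U^t\cap B^t$ is regular and satisfies (12). Thus $\lambda(\rho)\le\lambda(s,\pi'(s))/2$, which proves (b).

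The set $B^t$ is determined by $\mathcal L\subseteq Y$ and by the sets $I$ and $E$, each of size $o(n)$. It therefore ranges over a family of size $2^{o(n)}$.

Finally, suppose the MDP is $d$-sparse. The forms in $\mathcal L$ then involve at most $(d+1)\beta=o(n)$ states. At every other state we have $u_s=e_s$, so all its pairs are regular. Replacing $B^t$ by $S\times A$ thus adds only $o(kn)$ pairs, and preserves (a) and (b). □
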